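\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\WW{\mathcal{W}}
\def\CC{\mathcal{C}}
\def\GG{\mathcal{G}}
\def\eps{\epsilon}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\kb{\mathbf{k}}

\begin{document}

\title{The Exact Accuracy of Stochastic Search\\ in Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen, Samworth and Schuhmacher proved that the best of $B_n\to\infty$ randomly weighted least squares estimators lies within $o_p(n^{-1/2})$ of the true parameter in $\R^q$. We find the exact order and the limit law of this distance. For general exchangeable weights, a uniform local limit theorem gives the rate $n^{-1/2}B_n^{-1/q}$, also for data-dependent targets, in an explicit range of $B_n$. For the Bayesian bootstrap the range is unrestricted. For Efron's bootstrap and subsampling, with bounded error densities and a design that puts little mass on subspaces, we obtain the limit law for all search sizes up to exhaustive enumeration. In that setting the prediction of the Gaussian limit experiment is correct if and only if a vanishing fraction of the resamples are repeats.
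\end{abstract}

\textbf{AMS subject classifications:} 60F05, 62G09, 62G20, 62J05.

\section{Introduction}

This paper determines how closely a bootstrap sample of least squares estimators approaches a given point of the parameter space. Following Beran and Millar (1987), D\"umbgen, Samworth and Schuhmacher (2013), henceforth DSS, used such samples as search sets for maximizing a non-concave profile likelihood. Their weights are those of Mason and Newton (1992) and Pr\ae stgaard and Wellner (1993). Their main theorem shows that the search error is $o_p(n^{-1/2})$, and they obtain a rate only in the Gaussian experiment that arises after $n$ has been sent to infinity. We let the sample size and the search size grow together, for which we know of no earlier rate or limit law.

The closest work on very large searches concerns random number partitioning. Poisson limits for the $2^n$ signed sums of i.i.d.\ variables are due to Borgs, Chayes and Pittel (2001) and Borgs, Chayes, Mertens and Nair (2009). Bovier and Kurkova (2007) treat cardinality constraints, Ben Arous, Gayrard and Kuptsov (2008) sparse random sets of configurations, and Costello (2009) i.i.d.\ Gaussian vectors. From this literature we take the idea of computing factorial moments and sorting exceptional configurations by rank. In regression each summand is confined to its own line, the errors are heteroscedastic, and the weight vectors may be unbounded and unequally likely. As a result, both the design and the weighting scheme produce phase transitions.

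Section~\ref{sec:setting} recalls the setting and the results of DSS. The new results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Linear regression with random weights}
\label{sec:setting}

The data vector $Y_n$ has components $Y_{ni}=\theta_n^\top x_{ni}+\eps_{ni}$, $1\le i\le n$. The $x_{ni}\in\R^q$ are nonrandom, $q$ is fixed, and the errors are independent and centered. As in DSS, the model contains the constants: $e_n^\top x_{ni}=1$ for some $e_n\in\R^q$ and all $i$. Limits refer to $n\to\infty$.

\paragraph{Weighted least squares.}
For $w\in[0,\infty)^n$ let $\check\theta_n(w)$ be the minimizer of $\sum_i w_i(Y_{ni}-\eta^\top x_{ni})^2$ with smallest norm, and put
\[
T_n(w):=n^{1/2}\bigl(\check\theta_n(w)-\theta_n\bigr),\quad
\Gamma_n(w):=\frac1n\sum_i w_ix_{ni}x_{ni}^\top,\quad
S_n(w):=n^{-1/2}\sum_i w_i\eps_{ni}x_{ni}.
\]
The normal equations read $\Gamma_n(w)T_n(w)=S_n(w)$, and rescaling $w$ does not change $T_n(w)$. Ordinary least squares corresponds to $T_n^0:=T_n(\one)$. The search set consists of $\check\theta_n(W_n^{(b)})$, $1\le b\le B_n$, where the $W_n^{(b)}$ are independent copies of a weight vector $W_n$, independent of the data. The conditions of DSS are the following.

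\begin{itemize}
\item[(W.1)] $W_n$ is exchangeable and $\sum_iW_{ni}=n$.
\item[(W.2)] $n^{-1}\sum_i(W_{ni}-1)^2\to_pc^2$ for some $c>0$.
\item[(W.3)] $n^{-1}\sum_iW_{ni}^21\{W_{ni}\ge A\}\to_p0$ as $n,A\to\infty$.
\item[(D.1)] $\Gamma_n(\one)\to\Gamma$, a positive definite matrix.
\item[(D.2)] $n^{-1}\sum_i\Var(\eps_{ni})x_{ni}x_{ni}^\top\to\Gamma_\eps$.
\item[(D.3)] $\rho_n:=\Ex\sum_iL_{ni}\min(L_{ni},1)\to0$, where $L_{ni}:=n^{-1}(1+\eps_{ni}^2)\|x_{ni}\|^2$.
\end{itemize}

Three standard schemes satisfy (W.1--3). \emph{Efron's bootstrap} has multinomial weights and $c=1$. \emph{Subsampling} gives weight $n/m_n$ to a random set of $m_n$ observations, where $n/m_n\to1+c^2$. \emph{Dirichlet weights} are $W_{ni}=nG_i/\sum_{j\le n}G_j$ with i.i.d.\ gamma variables $G_i$ of mean $1$ and variance $c^2$; the case $c=1$ is the Bayesian bootstrap.

\paragraph{Known results.}
Let $\Sigma:=\Gamma^{-1}\Gamma_\eps\Gamma^{-1}$, and let $Z,Z_1,Z_2,\ldots$ be independent with law $\NN_q(0,\Sigma)$.

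\begin{Theorem}[DSS, Theorem 3.1 and end of Section 3]
\label{thm:DSS}
Assume (W.1--3) and (D.1--3).

\noindent\textbf{(a)} For fixed $B$, $\bigl(T_n^0,(T_n(W_n^{(b)}))_{b\le B}\bigr)\to_\LL\bigl(Z,(Z+cZ_b)_{b\le B}\bigr)$. Moreover, $\LL(T_n(W_n)-T_n^0\mid Y_n)$ converges weakly in probability to $\NN_q(0,c^2\Sigma)$.

\noindent\textbf{(b)} If $B_n\to\infty$, then $\min_{b\le B_n}\|T_n(W_n^{(b)})\|\to_p0$.
\end{Theorem}

\emph{From now on we assume that $\Gamma_\eps$ is nonsingular and that $B_n\to\infty$.} Let $f_c$ be the density of $\NN_q(0,c^2\Sigma)$, let $v_q$ be the volume of the unit ball in $\R^q$, and let $\mathcal E$ be a standard exponential variable independent of $Z$. Corollary 3.3 of DSS states that, as $B\to\infty$,
\[
B^{1/q}\min_{b\le B}\|Z+cZ_b\|\ \to_\LL\ M_c:=\Bigl(\frac{\mathcal E}{v_qf_c(Z)}\Bigr)^{1/q}.
\]
Whether this mixed Weibull law describes the actual search depends on the bootstrap distribution at scale $B_n^{-1/q}$, which weak convergence does not control.

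\section{Accuracy of stochastic search}
\label{sec:results}

\paragraph{General weights.}
A search is meant to approximate an optimizer $\hat\theta_n$, so we allow a random target $h_n=n^{1/2}(\hat\theta_n-\theta_n)$. The true parameter corresponds to $h_n=0$. One case of the first theorem uses a uniform integrability condition:
\begin{itemize}
\item[(D.4)] $\lim_{A\to\infty}\limsup_n\Ex\sum_iL_{ni}1\{nL_{ni}>A\}=0$.
\end{itemize}

\begin{Theorem}
\label{thm:general}
Assume (W.1--3), (D.1--3) and one of the following:
\begin{itemize}
\item[(i)] $\Ex\sum_iL_{ni}\min(B_n^{2/q}L_{ni},1)\to0$;
\item[(ii)] $\log B_n=o(n)$, (D.4) holds, and $\sup_{n,i}\sup_{|u|\ge\delta}|\Ex e^{\ii u\eps_{ni}}|<1$ for every $\delta>0$;
\item[(iii)] the weights are Dirichlet weights, and $B_n$ is arbitrary.
\end{itemize}
Then there are nonrandom sets $\WW_n$ with $\Pr(W_n\in\WW_n)\to1$ and the following properties.

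\noindent\textbf{(a)} For every $R>0$, uniformly in $\|h\|\le R$ and $0<s\le R$,
\[
B_n\Pr\bigl(W_n\in\WW_n,\ \|T_n(W_n)-h\|\le sB_n^{-1/q}\bigm|Y_n\bigr)
=v_qs^qf_c(T_n^0-h)+o_p(1).
\]
\noindent\textbf{(b)} For any $h_n=h_n(Y_n)=O_p(1)$, the conditional law, given $Y_n$, of
\[
v_qf_c(T_n^0-h_n)\,B_n\min_{b\le B_n:\,W_n^{(b)}\in\WW_n}\|T_n(W_n^{(b)})-h_n\|^q
\]
converges weakly in probability to the standard exponential law.

For Efron's bootstrap, subsampling and Dirichlet weights one can take $\WW_n=[0,\infty)^n$.
\end{Theorem}

For $h_n=0$, part (b) yields the limit $M_c$. Removing the restriction to $\WW_n$ only decreases the minimum. Applying case (i) to the first $\min(B_n,\lfloor(A_n\rho_n)^{-q/2}\rfloor)$ replicates, with $A_n\to\infty$ arbitrarily slowly, we therefore get
\[
\min_{b\le B_n}\|T_n(W_n^{(b)})-h_n\|=O_p\bigl(B_n^{-1/q}+\rho_n^{1/2}\bigr)
\]
for every $B_n$, without any of (i--iii). This adds a rate and a random target to Theorem~\ref{thm:DSS}(b). For the exact law with general weights, the sets $\WW_n$ are needed: replace $W_n$ by $\one$ with probability $B_n^{-1/2}$ and take $h_n=T_n^0$.

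Under (D.4), condition (i) holds whenever $B_n=o(n^{q/2})$. This range cannot be enlarged without further assumptions. Consider Efron's bootstrap in a balanced one-way layout with $q$ groups, $\theta_n=0$ and errors $\pm1$. Each coordinate of $\check\theta_n(W_n)$ is zero or at least $1/n$ in modulus. So $B_n^{1/q}\|T_n(W_n)\|$ avoids the interval $(0,B_n^{1/q}n^{-1/2})$, and convergence to $M_c$ forces $B_n=o(n^{q/2})$.

\paragraph{Resampling schemes.}
Discrete schemes eventually run out of new weight vectors. For the true parameter we now follow the search through this regime. Let $W_n=(n/m_n)K_n$, where $K_n\in\N_0^n$ is exchangeable with fixed sum $m_n$ and probability mass function $p_n$. Define
\[
D_n:=\sum_k\bigl(1-e^{-B_np_n(k)}\bigr),\qquad
\tilde p_n(k):=\bigl(1-e^{-B_np_n(k)}\bigr)/D_n .
\]
Up to a factor $1+o(1)$, $D_n$ is the expected number of distinct vectors drawn. The exchangeable law $\tilde p_n$ describes a typical one of them.

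Let $P$ be a nondegenerate law on $\N_0$ with finite variance. We say that a sequence of laws on $\N_0^n$ has \emph{profile} $P$ if, under these laws,
\[
\frac1n\#\{i:k_i=j\}\to_pP(j)\ \text{ for all } j,\qquad
\frac1n\sum_ik_i^2\to_p\sum_jj^2P(j).
\]
Write $c(P)$ for the standard deviation of $P$ divided by its mean, and $H(P):=-\sum_jP(j)\log P(j)$. A resampling scheme with profile $P$ satisfies (W.1--3) with $c=c(P)$. We need two more conditions on the data.
\begin{itemize}
\item[(D.5)] The $\eps_{ni}$ have densities bounded by a common constant.
\item[(D.6)] The empirical law of $x_{n1},\ldots,x_{nn}$ converges weakly to a law $\mu$ that is not concentrated on a proper linear subspace.
\end{itemize}
With $V$ ranging over linear subspaces, put
\[
\tau:=\min_{0<\dim V<q}\ \frac{1-\mu(V)}{1-\dim(V)/q},
\]
and $\tau:=\infty$ if $q=1$. The minimum is attained because $\mu(V)$ is upper semicontinuous in $V$. The inequality $\tau>1$ says that $\mu(V)<\dim(V)/q$ for all these $V$, a condition known from scatter estimation (Kent and Tyler, 1988). It holds, for instance, for an intercept and covariates whose limiting law has a density.

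We discard replicates for which the least squares solution is not unique, and set
\[
\Delta_n:=\min\bigl\{\|T_n(W_n^{(b)})\|:\ b\le B_n,\ \Gamma_n(W_n^{(b)})\text{ nonsingular}\bigr\}.
\]

\begin{Theorem}
\label{thm:resampling}
Assume (D.1--3) and (D.5--6), and let $\tilde p_n$ have profile $P$.

\noindent\textbf{(a)} If $\limsup n^{-1}\log D_n<\tau H(P)$, then
\[
\bigl(T_n^0,\ D_n^{1/q}\Delta_n\bigr)\ \to_\LL\ \bigl(Z,\ M_{c(P)}\bigr).
\]
If $\tau>1$, the condition on $D_n$ holds automatically.

\noindent\textbf{(b)} If $\liminf n^{-1}\log D_n>\tau H(P)$, and some subspace $V$ attaining $\tau$ contains $n\mu(V)+o(n)$ of the design vectors, then $D_n^{1/q}\Delta_n\to_p\infty$.
\end{Theorem}

This identifies the range of validity of the Gaussian prediction.

\begin{Corollary}
\label{cor:iff}
Assume (D.1--3) and (D.5--6), and let $p_n$ have profile $P$. If $\tau>1$, then
\[
B_n^{1/q}\Delta_n\to_\LL M_{c(P)}
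\quad\Longleftrightarrow\quad D_n/B_n\to1
\quad\Longleftrightarrow\quad B_np_n(K_n)\to_p0 .
\]
For any $\tau$, all three statements hold if $\limsup n^{-1}\log B_n<\min(\tau,1)H(P)$.
\end{Corollary}

\paragraph{Examples of weighting schemes.}
For subsampling, $\tilde p_n=p_n$ has a Bernoulli profile, and
\[
D_n=\tbinom n{m_n}\Bigl(1-\exp\bigl(-B_n/\tbinom n{m_n}\bigr)\Bigr).
\]
If $\tau>1$, then $D_n^{1/q}\Delta_n\to_\LL M_c$ for every $B_n\to\infty$, and $D_n$ can be replaced by $B_n$ exactly when $B_n=o\bigl(\binom n{m_n}\bigr)$. An unbalanced one-way layout with smallest group proportion $\pi<1/q$ has $\tau=q\pi$. There the limit law for half-sampling breaks down at $B_n=2^{q\pi n+o(n)}$, while almost all subsamples drawn are still distinct.

For Efron's bootstrap the limit law itself changes with $B_n$. For $0\le\nu\le1$ let $P_\nu(j)\propto\lambda_\nu^j/(j!)^\nu$ be the Conway--Maxwell--Poisson law with $\lambda_\nu$ chosen to give mean one. Thus $P_1$ is Poisson with variance $1$, and $P_0$ is geometric with variance $2$. The function
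\[
\beta(\nu):=1+\sum_jP_\nu(j)\log j!
\]
decreases strictly and continuously from $\beta(0)=1.5078\ldots$ to $\beta(1)=1.3048\ldots$.

\begin{Corollary}
\label{cor:Efron}
Consider Efron's bootstrap under (D.1--3) and (D.5--6) with $\tau>1$, and let $n^{-1}\log B_n\to\beta_*\in[0,\infty]$. Put $\nu=1$ if $\beta_*\le\beta(1)$, put $\nu=0$ if $\beta_*\ge\beta(0)$, and otherwise let $\nu$ solve $\beta(\nu)=\beta_*$. Then
\[
D_n^{1/q}\Delta_n\ \to_\LL\ M_{c(P_\nu)} .
\]
\end{Corollary}

Once the likely resamples are used up, the new ones are more dispersed, and the effective value of $c^2$ moves from $1$ to $2$. Very large $B_n$ gives the exhaustive search, with $D_n\sim\binom{2n-1}n$ and $c^2=2$.

\section{Proofs}
\label{sec:proofs}

We mostly suppress the index $n$ and take $n$ large. The letters $C$ and $\gamma$ denote large and small positive constants that do not depend on $n$ and may change from line to line. Since $e_n^\top\Gamma(\one)e_n=1$, the vectors $e_n$ are bounded, so
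\begin{equation}
\label{eq:xlower}
\min_i\|x_i\|\ge\gamma .
\end{equation}
Besides Theorem~\ref{thm:DSS} we use four known facts.

\begin{itemize}
\item[(F.1)] (From Lemma 4.1 of DSS.) Let $\zeta_1,\ldots,\zeta_n\ge0$ be exchangeable with $n^{-1}\sum\zeta_i\to_p\zeta\in\R$ and $n^{-1}\sum\zeta_i1\{\zeta_i>A\}\to_p0$ as $n,A\to\infty$. Let $U_1,\ldots,U_n$ be independent random vectors, independent of $(\zeta_i)$, with $\sum\Ex\|U_i\|=O(1)$ and $\sum\Ex\|U_i\|\min(\|U_i\|,1)\to0$. Then $\sum\zeta_iU_i-\zeta\sum\Ex U_i\to_p0$.

\item[(F.2)] (DSS, proof of Theorem 3.1.) Under (W.1--3) and (D.1--3), for fixed $\ell$, the conditional law of $\bigl(S(\one),(S(W^{(a)}))_{a\le\ell}\bigr)$ given the weights converges weakly in probability to the law of $\bigl(\Gamma Z,(\Gamma(Z+cZ_a))_{a\le\ell}\bigr)$.

\item[(F.3)] (Roos, 2019, Theorem 1.1.) For $w,b\in\R^n$ and a uniform random permutation $\sigma$,
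\[
\bigl|\Ex e^{\ii\sum_jw_{\sigma(j)}b_j}\bigr|
\le\Bigl(\frac1{n^2(n-1)^2}\sum_{k\ne l}\sum_{i\ne j}
\cos^2\frac{(w_k-w_l)(b_i-b_j)}2\Bigr)^{(n-1)/4}.
\]

\item[(F.4)] (Rudelson and Vershynin, 2015, Theorem 1.1.) If a random vector has independent coordinates with densities at most $A$, then its orthogonal projection onto any $j$-dimensional subspace has density at most $(C_0A)^j$, where $C_0$ is an absolute constant.
\end{itemize}

By (D.3) and (F.1) we have $\max_iL_i\to_p0$, $\max_i\|x_i\|^2/n\to0$, $\Gamma(W)\to_p\Gamma$ and $n^{-1}\sum\eps_i^2x_ix_i^\top\to_p\Gamma_\eps$.

For Theorem~\ref{thm:general}, put $r:=B^{-1/q}$, $\lambda:=\lambda_{\min}(\Gamma_\eps)$ and
\[
a_i=a_i(h):=n^{-1/2}\eps_ix_i-n^{-1}x_ix_i^\top h,
\qquad\text{so that}\qquad \sum_iw_ia_i=\Gamma(w)\bigl(T(w)-h\bigr).
\]
Uniformly for bounded $h$, we have $\sum a_ia_i^\top\to_p\Gamma_\eps$ and $\sum a_i=O_p(1)$, and with probability tending to one $\|a_i\|^2\le4L_i$ for all $i$. Define
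\[
F_h(t):=\frac1n\sum_{i,j}\sin^2\frac{t^\top(a_i-a_j)}2
=\frac n2\Bigl(1-\Bigl|\frac1n\sum_je^{\ii t^\top a_j}\Bigr|^2\Bigr).
\]

\begin{Lemma}
\label{lem:F}
In cases (i) and (ii) of Theorem~\ref{thm:general}, $\log B=o(n)$. Moreover there is $\gamma>0$ such that for every $R\ge1$, with probability tending to one,
\[
F_h(t)\ge\gamma\min(\|t\|^2,n)\qquad\text{for all }\|h\|\le R,\ \|t\|\le R/r .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:F}]
By \eqref{eq:xlower}, $L_i\ge\gamma/n$, so (i) implies $B=o(n^{q/2})$. This proves the first claim.

Suppose that $\eta=\eta_n$ is such that $I:=\{i:L_i\le\eta^2\}$ satisfies $\sum_{i\notin I}L_i\le\lambda/40$ with probability tending to one. The omitted terms are the largest ones, and $\sum_iL_i\ge\lambda-o_p(1)$, so then $\#I\ge n/2$. Also $\sum_{i\notin I}\|a_i\|^2\le\lambda/10$, and Cauchy--Schwarz gives $\|\sum_{i\in I}a_i\|^2\le O_p(1)+n\lambda/10$. Since $\sin^2y\ge y^2/2$ for $|y|\le1$, for $\|t\|\le1/(2\eta)$ we get
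\[
F_h(t)\ge\frac{\#I}{4n}\sum_{i\in I}(t^\top a_i)^2-\frac1{4n}\Bigl(\sum_{i\in I}t^\top a_i\Bigr)^2
\ge\Bigl(\frac9{80}-\frac1{40}-o_p(1)\Bigr)\lambda\|t\|^2 .
\]
In case (i) we may take $\eta=r/(2R)$, which finishes the proof.

In case (ii), (D.4) and (F.1) allow $\eta=Cn^{-1/2}$. It remains to treat $n^{1/2}/(2C)\le\|t\|\le R/r$. By (D.1) and (D.4), for each unit vector $u$ at least $\gamma n$ indices satisfy $|u^\top x_i|\ge\gamma$. The assumption on the characteristic functions therefore gives $\delta>0$ such that $\phi(t,h):=n^{-1}\sum_je^{\ii t^\top a_j}$ satisfies $|\Ex\phi(t,h)|\le1-3\delta$ in this range. By Hoeffding's inequality,
\[
\Pr\bigl(|\phi(t,h)|>1-2\delta\bigr)\le4e^{-n\delta^2/4}.
\]
When $\max_iL_i\le1$, the function $\phi$ has Lipschitz constant $O(1/r)$ on the range considered. A union bound over a net of $B^{O(1)}=e^{o(n)}$ points shows that, with probability tending to one, $|\phi|\le1-\delta$ throughout. Then $F_h(t)\ge\delta n/2$.
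\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
\emph{Step 1: reduction.}
Call $w$ \emph{$\delta$-spread} if $\delta\le|w_k-w_l|\le1/\delta$ for at least $\delta n^2$ pairs $(k,l)$. By (W.1--2), $n^{-2}\sum_{k,l}(W_k-W_l)^2\to_p2c^2$. Differences below $c/2$ contribute at most $c^2/4$ to this average, and differences above $A$ contribute at most $2n^{-1}\sum_kW_k^21\{W_k>A\}$. Hence (W.3) gives
\begin{equation}
\label{eq:spread}
\lim_{\delta\downarrow0}\liminf_n\Pr(W\text{ is $\delta$-spread})=1 .
\end{equation}
Let $W^*$ be one of the following vectors:
\begin{itemize}
\item[(A)] under (i) or (ii), $W$ conditioned to be $\delta$-spread, for a fixed small $\delta$;
\item[(B)] under (i) or (ii), Efron's weights;
\item[(C)] under (iii), the gamma vector $(G_i)_{i\le n}$.
\end{itemize}
The first two satisfy (W.1--3), and the third is $(1+o_p(1))W$. We claim that for fixed $R,s>0$ and $A>\tr\Gamma$, uniformly in $\|h\|\le R$,
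\begin{equation}
\label{eq:claim}
B\,\Pr\bigl(\|T(W^*)-h\|\le sr,\ \tr\Gamma(W^*)\le A\bigm|Y\bigr)=v_qs^qf_c(T^0-h)+o_p(1),
\end{equation}
and that $A=\infty$ is allowed in cases (B) and (C).

This implies the theorem. Uniformity in $s\le R$ follows from monotonicity. For general weights, let $\WW_n$ consist of the $\delta_n$-spread vectors with $\tr\Gamma(w)\le\tr\Gamma+1$. Then \eqref{eq:spread} and \eqref{eq:claim} give (a) if $\delta_n\to0$ slowly enough. Subsampling weights are always $\delta$-spread and satisfy $\tr\Gamma(W)\le A$, for suitable constants $\delta$ and $A$. So none of the three standard schemes needs a restriction. Finally, insert $h=h_n$ and $s=(y/(v_qf_c(T^0-h_n)))^{1/q}=O_p(1)$ in (a). The conditional probability that the variable in (b) exceeds $y$ is then $(1-(y+o_p(1))/B)^B\to_pe^{-y}$.

To prove \eqref{eq:claim}, choose sets of data, of probability tending to one, on which Lemma~\ref{lem:F} (in cases (A) and (B)) and the other convergences in probability hold uniformly. Since $T^0=O_p(1)$, it suffices to consider nonrandom data from these sets and nonrandom $h=h_n$, along a subsequence on which $T^0$ and $h$ converge. Let $z:=\lim(T^0-h)$. From now on only $W^*$ is random. By Theorem~\ref{thm:DSS}(a),
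\begin{equation}
\label{eq:weak}
\LL\Bigl(\sum_jW_j^*a_j,\ \Gamma(W^*)\Bigr)\to\NN_q(\Gamma z,c^2\Gamma_\eps)\otimes\delta_\Gamma
\quad\text{weakly.}
\end{equation}

\emph{Step 2: large frequencies.}
For a fixed symmetric matrix $U$ put $u_j:=n^{-1}x_j^\top Ux_j$ and $b_j:=t^\top a_j+u_j$. Note that $\sum u_j^2\to0$. Define
\[
\psi(t,U):=\Ex e^{\ii\sum_jW_j^*b_j},\qquad
\psi^+(t):=\Ex e^{\tr\Gamma(W^*)+\ii\sum_jW_j^*t^\top a_j}.
\]
Thus $\psi$ is the characteristic function of the law in \eqref{eq:weak}. We show that for every $R'$,
\begin{gather}
\label{eq:tail}
\lim_{y\to\infty}\limsup_n\int_{y<\|t\|\le R'/r}|\psi(t,U)|\,dt=0,\\
\label{eq:tilt}
\int_{\|t\|\le R'/r}|\psi^+(t)|\,dt=O(1)\quad\text{in cases (B) and (C).}
\end{gather}
The inequality $\sin^2(y+y')\ge\frac12\sin^2y-y'^2$ gives
\[
\frac1n\sum_{i,j}\sin^2\frac{d(b_i-b_j)}2\ge\frac12F_h(dt)-o(1),
\]
uniformly in $t$ and bounded $d$. In case (A), we apply (F.3) given the order statistics of $W^*$ and obtain
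\[
|\psi(t,U)|\le2\exp\Bigl(-\frac\delta8\inf_{\delta\le d\le1/\delta}F_h(dt)\Bigr).
\]
In case (B), $|\psi(t,U)|=|n^{-1}\sum_je^{\ii b_j}|^n\le2e^{-F_h(t)/2}$. Since $\sum_j(e^{\|x_j\|^2/n}-1)\le C$, we also have
\[
|\psi^+(t)|\le\bigl(1-F_h(t)/n+C/n\bigr)^n\le Ce^{-F_h(t)}.
\]
By Lemma~\ref{lem:F}, all three bounds are at most $C(e^{-\gamma\|t\|^2}+e^{-\gamma n})$. The domain of integration has volume $O(B)=e^{o(n)}$, which settles these cases.

In case (C), the formula $\Ex e^{yG_1}=(1-c^2y)^{-1/c^2}$ gives
\[
|\psi(t,U)|=\prod_j(1+c^4b_j^2)^{-1/(2c^2)},\qquad|\psi^+(t)|\le C|\psi(t,0)| .
\]
Fix $\eta>0$. For large $n$ and all $\|t\|\ge1$, we have $\max_jb_j^2\le\eta\|t\|^2$ and $\sum_jb_j^2\ge\lambda\|t\|^2/2$. Concavity of the logarithm yields $|\psi(t,U)|\le(1+c^4\eta\|t\|^2)^{-\lambda/(4c^2\eta)}$, which is integrable for small $\eta$.

\emph{Step 3: inversion.}
We use the classical smoothing argument for local limit theorems; see Breiman (1968, Chapter 10). Choose an integrable function $g>0$ of the form $g(y)=\int\check g(u)e^{\ii u^\top y}du$, with $\check g$ continuous and compactly supported. An example is $g(y)=\prod_jy_j^{-2}(\sin^2y_j+\sin^2(\sqrt2y_j))$.

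Put $\xi:=r^{-1}\sum_jW_j^*a_j$, and multiply the law of $(\xi,\Gamma(W^*))$ by the density $Bg(\xi)$. By \eqref{eq:weak} and \eqref{eq:tail}, the Fourier transform of the resulting measure at $(u,U)$ is
\[
\int\check g(rt-u)\psi(t,U)\,dt\ \to\ (2\pi)^q\check g(-u)\,\frac{f_c(z)}{\det\Gamma}\,e^{\ii\tr(U\Gamma)} .
\]
By L\'evy's theorem the measures converge weakly to $(f_c(z)/\det\Gamma)\,g(y)\,dy\otimes\delta_\Gamma$.

The event in \eqref{eq:claim} implies that $(\xi,\Gamma(W^*))$ lies in
\[
\{(\Psi y,\Psi):\ \|y\|\le s,\ \Psi\text{ positive semidefinite},\ \tr\Psi\le A\},
\]
and it is implied by membership in the same set with $\Psi$ positive definite. Both sets are bounded continuity sets of the limit. Integrating $1/g$ over them gives the limit $v_qs^qf_c(z)$, which proves \eqref{eq:claim} for finite $A$.

In cases (B) and (C), \eqref{eq:tilt} gives, uniformly in integers $j\ge1$,
\[
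B\,\Ex\bigl[e^{\tr\Gamma(W^*)}g(\xi/j)\bigr]=j^q\int\check g(jrt)\psi^+(t)\,dt\le Cj^q .
\]
On the event $\{\|T(W^*)-h\|\le sr,\ j-1<\tr\Gamma(W^*)\le j\}$ we have $\|\xi/j\|\le s$. So $B$ times its probability is at most $Cj^qe^{-j}$. This is summable, and we may let $A\to\infty$.
\end{proof}

We turn to Theorem~\ref{thm:resampling} and work under its assumptions. Fix $s>0$ and redefine $r:=D^{-1/q}$. Write $m$ for the mean of $P$, and put $c:=c(P)$, $H:=H(P)\in(0,\infty)$ and $\Lambda:=v_qs^qf_c(Z)$.

Let $y_1,\ldots,y_n$ be vectors such that $n^{-1}\sum y_iy_i^\top$ has at least $j$ eigenvalues not smaller than $\eta>0$. By (F.4) and the singular value decomposition,
\begin{equation}
\label{eq:ball}
\sup_y\Pr\Bigl(\Bigl\|n^{-1/2}\sum_i\eps_iy_i-y\Bigr\|\le t\Bigr)\le C\,(t^2/\eta)^{j/2}\qquad(t>0).
\end{equation}
If $\Gamma(w)$ is nonsingular, then $T(w)=A\eps$ for a matrix $A$ with $AX=n^{1/2}I_q$, where $X$ is the design matrix. As in the Gauss--Markov theorem, $AA^\top\succeq AX(X^\top X)^{-1}X^\top A^\top=\Gamma(\one)^{-1}$. Hence, uniformly in such $w$,
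\begin{equation}
\label{eq:GM}
\Pr(\|T(w)\|\le t)\le Ct^q .
\end{equation}

For independent draws $k^1,\ldots,k^\ell$ from $\tilde p$, the following hold in probability:
\begin{itemize}
\item[(T.1)] The empirical law of $(x_i,k_i^1,\ldots,k_i^\ell)_{i\le n}$ converges weakly to $\mu\otimes P^{\otimes\ell}$.
\item[(T.2)] $\Gamma(k^a)\to m\Gamma$ and $n^{-1}\sum_i(k_i^a)^2\|x_i\|^2\to m^2(1+c^2)\tr\Gamma$ for each $a$.
\item[(T.3)] With only the errors random, the law of $\bigl(S(\one),(S(k^a)/m)_{a\le\ell}\bigr)$ converges to the limit in (F.2).
\end{itemize}
Indeed, (T.3) is (F.2), and (T.2) follows from (F.1). Property (T.1) follows by induction from (F.1) with $\zeta_i=1\{k_i^\ell=j\}$, conditionally on the earlier draws.

We can thus choose sets $\GG_\ell=\GG_{n,\ell}$ of $\ell$-tuples with $\tilde p^{\otimes\ell}(\GG_\ell)\to1$ on which (T.1--3) hold uniformly, and such that $\GG_{\ell+1}\subset\GG_\ell\times\GG_1$. By (T.1), the members of a tuple in $\GG_\ell$ are distinct. Under $\mu\otimes P^{\otimes\ell}$, the second moment matrix of $(x,k^1x,\ldots,k^\ell x)$ is a Kronecker product of positive definite matrices. So by (T.1) and Fatou's lemma,
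\begin{equation}
\label{eq:gram}
\lambda_{\min}\Bigl(\frac1n\sum_iy_iy_i^\top\Bigr)\ge\gamma
\quad\text{for } y_i=(k_i^1x_i,\ldots,k_i^\ell x_i),
\end{equation}
uniformly on $\GG_\ell$. This remains true after deleting any $o(n)$ terms, since deletion does not affect (T.1).

\begin{Lemma}
\label{lem:count}
\textbf{(a)} $\max_{k\in\GG_1}\tilde p(k)\le e^{-nH+o(n)}$.

\noindent\textbf{(b)} Let $V$ be a subspace, $0\le\delta_n\to0$ and $I:=\{i:\dist(x_i,V)\le\delta_n\}$. If $\#I/n\to\mu(V)$, then the vectors in $\GG_1$ have at most $e^{n\mu(V)H+o(n)}$ different restrictions to $I$, and at most $e^{n(1-\mu(V))H+o(n)}$ to its complement.

\noindent\textbf{(c)} $D\to\infty$ and $D\le e^{nH+o(n)}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
(a) By exchangeability, $1/\tilde p(k)$ is at least the number of rearrangements of $(\min(k_i,A))_{i\le n}$, for any integer $A$. By (T.1) and Stirling's formula this number is $e^{nH_A+o(n)}$, where $H_A$ is the entropy of the correspondingly truncated $P$. Finally, $H_A\to H$ as $A\to\infty$.

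(b) For $J\subset\N_0$, the portmanteau theorem gives $n^{-1}\#\{i\in I:k_i\in J\}\le\mu(V)P(J)+o(1)$ on $\GG_1$. The same bound for the complement of $J$ shows that equality holds. Let $P'(j):=(1-\eta)P(j)+\eta2^{-j-1}$ with $0<\eta<1$. Then $-\log P'(j)=O(1+j)$, and $n^{-1}\sum k_i^2$ is bounded by (T.2) and \eqref{eq:xlower}. Hence, uniformly on $\GG_1$,
\[
-\frac1n\sum_{i\in I}\log P'(k_i)\to-\mu(V)\sum_jP(j)\log P'(j)\le\mu(V)\bigl(H-\log(1-\eta)\bigr).
\]
The products $\prod_{i\in I}P'(k_i)$ sum to at most one over distinct restrictions. Letting $\eta\to0$ gives the bound. The complement of $I$ is treated in the same way.

(c) Part (b) with $V=\R^q$ gives $\#\GG_1\le e^{nH+o(n)}$, and $\tilde p(\GG_1)\le\#\GG_1/D$. This proves the upper bound. If $Bp(k)\le1$ for all $k$, then $D\ge B/2$. Otherwise $D\ge1/(2\max\tilde p)$, and $\max\tilde p\to0$ by (a).
\end{proof}

\begin{Lemma}
\label{lem:typical}
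For continuous $g$ with compact support, uniformly on $\GG_\ell$,
\[
D^\ell\,\Ex\Bigl[g(T^0)\prod_{a\le\ell}1\{\|T(k^a)\|\le sr\}\Bigr]\to\Ex\bigl[g(Z)\Lambda^\ell\bigr].
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:typical}]
Let $\varphi_i$ be the characteristic function of $\eps_i$. If $\Var(\eps_i)\le C$, then
\begin{equation}
\label{eq:phi}
|\varphi_i(u)|\le\exp(-\gamma\min(u^2,1)).
\end{equation}
To see this, let $\eps'$ be the difference of two independent copies of $\eps_i$. It has bounded density, and $\Pr(|\eps'|\le A)\ge1/2$ for a constant $A$. The set of $y\in[-A,A]$ with $\dist(uy,2\pi\mathbb Z)\le\eta\min(|u|,1)$ has measure $O(\eta)$, uniformly in $u\ne0$. Taking $\eta$ small gives $1-|\varphi_i(u)|^2=\Ex(1-\cos u\eps')\ge\gamma\min(u^2,1)$.

Put $y_i:=(x_i,k_i^1x_i,\ldots,k_i^\ell x_i)\in\R^d$, where $d=(\ell+1)q$. The support of the limiting empirical law of the $y_i$ contains a basis of $\R^d$. A small ball around each basis vector contains a positive fraction of the $y_i$. Moreover $\sum\Var(\eps_i)=O(n)$, by (D.2) and \eqref{eq:xlower}. So there are at least $\gamma n$ disjoint blocks $J$ of $d$ indices on which the variances are bounded and the matrix $(y_i)_{i\in J}$ has a bounded inverse. By \eqref{eq:phi} and Plancherel's identity, $\chi_J(u):=\prod_{i\in J}|\varphi_i(u^\top y_i)|$ satisfies
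\[
\chi_J(u)\le\exp(-\gamma\min(\|u\|^2,1)),\qquad\int\chi_J(u)^2\,du\le C .
\]
Singling out two blocks $J$ and $J'$, we bound the modulus of the characteristic function of $n^{-1/2}\sum\eps_iy_i$ by
\[
\chi_J(n^{-1/2}t)\,\chi_{J'}(n^{-1/2}t)\exp(-\gamma\min(\|t\|^2,n)).
\]
The integral of this bound over $\|t\|^2>n$ is at most $Cn^{d/2}e^{-\gamma n}$. Together with (T.3), this shows that the characteristic functions converge in $L^1$, so the densities converge uniformly. By (T.2), the density of $(T^0,T(k^1),\ldots,T(k^\ell))$ at $(z,z_1,\ldots,z_\ell)$ then converges uniformly to $f_1(z)\prod_af_c(z_a-z)$. Since $r\to0$, the claim follows.
\end{proof}

The main step is to show that atypical extensions of a typical tuple are negligible. For $\kb=(k^1,\ldots,k^\ell)\in\GG_\ell$ and $k'\in\GG_1$, let
\[
Q(\kb,k'):=D^{\ell+1}\,\Pr\bigl(\|T(k)\|\le sr\text{ for }k=k^1,\ldots,k^\ell,k'\bigr).
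\]

\begin{Lemma}
\label{lem:atypical}
If $\limsup n^{-1}\log D<\tau H$, then for each $\ell\ge1$,
\[
\sum\tilde p^{\otimes\ell}(\kb)\,\tilde p(k')\,Q(\kb,k')\to0,
\]
where the sum runs over $(\kb,k')\in(\GG_\ell\times\GG_1)\setminus\GG_{\ell+1}$ with $k'\notin\{k^1,\ldots,k^\ell\}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:atypical}]
Put $y_i:=(k_i^1x_i,\ldots,k_i^\ell x_i,k_i'x_i)$ and $\Psi:=n^{-1}\sum y_iy_i^\top$. By (T.2), $\Psi$ is bounded, and the event in $Q$ implies
\[
\Bigl\|n^{-1/2}\sum_i\eps_iy_i\Bigr\|=\bigl\|(S(k^1),\ldots,S(k^\ell),S(k'))\bigr\|\le Cr .
\]
If $\lambda_{\min}(\Psi)\ge\eta_n$, then $Q\le C\eta_n^{-(\ell+1)q/2}$ by \eqref{eq:ball}. Since $\tilde p^{\otimes(\ell+1)}(\GG_{\ell+1})\to1$, these terms contribute $o(1)$ if $\eta_n\to0$ slowly enough.

For each $\kb$, sort the remaining $k'$ into $n^{O(1)}$ classes by rounding the entries of $\Psi$ to multiples of $1/n$. For each $n$ choose $\kb$ and a class $\CC$ that maximize
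\[
\sigma_n:=\sum_{k'\in\CC}\tilde p(k')Q(\kb,k').
\]
It suffices to show that $\limsup n^{-1}\log\sigma_n<0$. Pass to a subsequence attaining this upper limit; we may assume that $\CC$ is nonempty along it. We may also assume that $n^{-1}\log D\to d$, where $d\le H$ and $d<\tau H$, and that $\Psi$ converges uniformly on $\CC$ to a singular matrix $\Psi_\infty$.

\emph{Step 1: rank against entropy.}
Write the vectors in the kernel of $\Psi_\infty$ as $(u,t)\in\R^{\ell q}\times\R^q$. By \eqref{eq:gram}, $t$ determines $u$. The vectors $t$ that occur form a subspace $V^\perp$ with $j:=\dim V<q$, and $\Psi_\infty$ has rank $\ell q+j$. So \eqref{eq:ball} gives $Q\le CD^{1-j/q}$ on $\CC$.

For $(u,t)$ in the kernel, $n^{-1}\sum_i((u,t)^\top y_i)^2\to0$ uniformly on $\CC$. Compare two members of $\CC$ and let $t$ run through an orthonormal basis of $V^\perp$. This gives
\[
\max_{k',k''\in\CC}\ \frac1n\sum_i(k_i'-k_i'')^2\dist(x_i,V)^2\to0 .
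\]
Define $I$ as in Lemma~\ref{lem:count}(b). If $\delta_n\to0$ slowly enough, then $\#I/n\to\mu(V)$, and any two members of $\CC$, being integer vectors, differ in at most $t_n=o(n)$ coordinates outside $I$. Their entries sum to $m_n=O(n)$, so they have at most $\binom n{t_n}\binom{m_n+t_n}{t_n}=e^{o(n)}$ restrictions to the complement of $I$. Lemma~\ref{lem:count} now yields $\#\CC\le e^{n\mu(V)H+o(n)}$ and
\[
n^{-1}\log\sigma_n\le(1-j/q)\,d-(1-\mu(V))H+o(1).
\]
If $j\ge1$, the constant on the right is at most $(1-j/q)(d-\tau H)<0$. If $j=0$, then $\mu(V)=0$ by \eqref{eq:xlower}, and the constant is $d-H$. Only the case $j=0$, $d=H$ remains. In this case $\tau>1$ and $\#\CC=e^{o(n)}$.

\emph{Step 2: the remaining vectors are close to some $k^a$.}
Since $V^\perp=\R^q$, there are $q\times q$ matrices $A_1,\ldots,A_\ell$ such that, uniformly on $\CC$,
\begin{equation}
\label{eq:linear}
\frac1n\sum_i\Bigl\|k_i'x_i-\sum_ak_i^aA_ax_i\Bigr\|^2\to0 .
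\end{equation}
Pick $k'\in\CC$. Along a further subsequence, the empirical law of $(x_i,k_i^1,\ldots,k_i^\ell,k_i')$ converges to the law of a vector $(\xi,\kappa_1,\ldots,\kappa_\ell,\kappa')$. By \eqref{eq:linear}, $\kappa'\xi=\sum_a\kappa_aA_a\xi$ almost surely. By (T.1), given $\xi=x$ the $\kappa_a$ are i.i.d.\ with law $P$, and $\kappa'$ has law $P$.

We argue conditionally on $\xi=x\ne0$. The component of $\sum_a\kappa_aA_ax$ orthogonal to $x$ has variance zero. Hence $A_ax=\alpha_ax$ for scalars $\alpha_a=\alpha_a(x)$, and $\kappa'=\sum_a\alpha_a\kappa_a$. Suppose that two coefficients $\alpha_a,\alpha_b$ are nonzero. Then $\kappa'$ and $\kappa_b$ are correlated, so conditioning on $\kappa_b$ strictly reduces entropy:
\[
H=H(\kappa')>H(\kappa'\mid\kappa_b)\ge H\bigl(\kappa'\mid(\kappa_e)_{e\ne a}\bigr)=H .
\]
This is impossible. Comparing means, we conclude that one coefficient is $1$ and the others are $0$.

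Thus $\mu$ is carried by the subspaces $V_a:=\{x:A_ax=x,\ A_bx=0\text{ for }b\ne a\}$. Their sum is direct, so
\[
\sum_a\mu(V_a)\ge1\ge\sum_a\dim(V_a)/q .
\]
Since $\tau>1$ and $\mu(\{0\})=0$, some $V_a$ equals $\R^q$. By \eqref{eq:linear} and \eqref{eq:xlower}, every $k'\in\CC$ then differs from this $k^a$ on a set $J$ of $o(n)$ indices.

\emph{Step 3: one more constraint.}
The set $J$ is nonempty because $k'\ne k^a$. The vector $S(k')-S(k^a)$ depends only on $(\eps_i)_{i\in J}$. By \eqref{eq:ball} with $j=1$ and $\eta=\gamma/n$, its norm is at most $Cr$ with probability at most $Cn^{1/2}r$. Given $(\eps_i)_{i\in J}$, the probability that $\|(S(k^1),\ldots,S(k^\ell))\|\le Cr$ is at most $Cr^{\ell q}$, by \eqref{eq:ball} and by \eqref{eq:gram} with $J$ deleted. Hence $Q\le CDn^{1/2}r$. Since $\tilde p\le1/D$ and $\#\CC=e^{o(n)}$,
\[
\sigma_n\le e^{o(n)}r=e^{-nH/q+o(n)}. \qedhere
\]
\end{proof}

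\begin{proof}[\bf Proof of Theorem~\ref{thm:resampling}]
It suffices to treat a Poisson number of draws with mean $B$. Indeed, replacing $B$ by $B\pm B^{3/4}$ changes $D$ and all $\tilde p(k)$ by factors $1+o(1)$, uniformly in $k$. With probability tending to one, the two corresponding Poisson searches bound $\Delta_n$ from above and below.

In the Poisson model each $k$ is drawn at least once with probability $D\tilde p(k)$, independently over $k$. Call $k$ a \emph{hit} if it is drawn, $\Gamma(k)$ is nonsingular and $\|T(k)\|\le sr$. By \eqref{eq:GM}, the expected number of hits outside $\GG_1$ is at most $C(1-\tilde p(\GG_1))\to0$. Let $N$ be the number of hits in $\GG_1$. Then the events $\{D^{1/q}\Delta_n>s\}$ and $\{N=0\}$ differ with probability $o(1)$.

(a) Let $N_\ell$ be the number of tuples in $\GG_\ell$ that consist of hits, so that $N_1=N$. By \eqref{eq:ball} and \eqref{eq:gram}, $\Ex N_\ell=O(1)$. By Lemma~\ref{lem:typical},
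\[
\Ex[g(T^0)N_\ell]\to\Ex[g(Z)\Lambda^\ell]
\]
for continuous $g$ with compact support. The nonnegative integer $N_\ell(N-\ell)-N_{\ell+1}$ counts the extensions of such tuples by one more hit that fall outside $\GG_{\ell+1}$. Its expectation is the sum in Lemma~\ref{lem:atypical}, and so tends to zero.

By induction, $N_\ell=N(N-1)\cdots(N-\ell+1)$ with probability tending to one. Also, since $N_\ell\le N^\ell$,
\[
\Ex N_\ell^{1+1/\ell}\le\Ex(N_\ell N)=\Ex N_{\ell+1}+\ell\,\Ex N_\ell+o(1)=O(1),
\]
so $N_\ell$ is uniformly integrable. In any subsequential limit $(Z,N_\infty)$ of $(T^0,N)$, the conditional factorial moments of $N_\infty$ given $Z$ are therefore $\Lambda^\ell$. These moments determine the Poisson law with mean $\Lambda$. Consequently,
\[
\Ex\bigl[g(T^0)1\{D^{1/q}\Delta_n>s\}\bigr]\to\Ex\bigl[g(Z)e^{-\Lambda}\bigr]=\Ex\bigl[g(Z)1\{M_c>s\}\bigr].
\]
As $s$ and $g$ are arbitrary, the joint convergence follows. The last sentence of (a) follows from Lemma~\ref{lem:count}(c).

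(b) Let $j:=\dim V$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. A hit $k\in\GG_1$ satisfies $\|\Pi S(k)\|\le Cr$. By \eqref{eq:ball} and \eqref{eq:gram}, this event has probability at most $Cr^{q-j}$. It depends on $k$ only through the $k_i$ with $x_i\notin V$. Lemma~\ref{lem:count}(b) with $\delta_n=0$ gives
\[
\Pr(N>0)\le e^{n(1-\mu(V))H+o(n)}D^{-(1-j/q)}
=e^{(1-j/q)(n\tau H-\log D)+o(n)}\to0. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:iff}]
We have $D/B=\Ex\,\omega(Bp(K))$, where $\omega(y):=(1-e^{-y})/y$ decreases strictly from $\omega(0+)=1$. This gives the second equivalence.

For the first, pass to a subsequence with $D/B\to\kappa\in[0,1]$. If $\kappa>0$, then $\tilde p\le(B/D)p$ has profile $P$, and Theorem~\ref{thm:resampling}(a) gives $B^{1/q}\Delta_n\to_\LL\kappa^{-1/q}M_{c(P)}$. If $\kappa=0$, note that each $k$ is drawn with probability at most $\min(1,Bp(k))\le2D\tilde p(k)$. Then \eqref{eq:GM} gives $\Pr(B^{1/q}\Delta_n\le s)\le CD/B\to0$. So the limit is $M_{c(P)}$ exactly when $\kappa=1$.

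For the last assertion, the proof of Lemma~\ref{lem:count}(a) applies to $p$ and gives $p(K)\le e^{-nH(P)+o_p(n)}$. Thus $D/B\to1$, and Theorem~\ref{thm:resampling}(a) applies again.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Efron}]
The mean of the law proportional to $\lambda^j/(j!)^\nu$ is continuous in $(\lambda,\nu)$ and increases strictly from $0$ to $\infty$ in $\lambda$, where $\lambda<1$ if $\nu=0$. So $\lambda_\nu$ and $\beta(\nu)$ are well defined and continuous. For $\nu\ne\nu'$,
\[
0<\sum_j\bigl(P_\nu(j)-P_{\nu'}(j)\bigr)\log\frac{P_\nu(j)}{P_{\nu'}(j)}
=-(\nu-\nu')\bigl(\beta(\nu)-\beta(\nu')\bigr),
\]
so $\beta$ is strictly decreasing. By Theorem~\ref{thm:resampling}(a), it remains to show that $\tilde p$ has profile $P_\nu$.

On the set $\{\sum k_i=n\}$ we have $p(k)=n!\,n^{-n}/\prod_ik_i!$. Hence, for a number $A_n$ not depending on $k$,
\[
D\tilde p(k)\le\min(1,Bp(k))\le(Bp(k))^\nu=A_nP_\nu^{\otimes n}(k).
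\]
Let $E$ be the set of $k$ with $\sum k_i=n$ and $|1+n^{-1}\sum\log k_i!-\beta(\nu)|\le n^{-1/8}$. The lattice local limit theorem and Chebyshev's inequality give $P_\nu^{\otimes n}(E)\ge\gamma n^{-1/2}-Cn^{-3/4}$.

Uniformly on $E$, $n^{-1}\log(Bp(k))\to\beta_*-\beta(\nu)$. This limit is nonpositive if $\nu=1$, nonnegative if $\nu=0$, and zero otherwise. In each case $\min(1,Bp(k))\ge e^{-o(n)}(Bp(k))^\nu$ on $E$. Thus $D\ge A_ne^{-o(n)}$, and
\[
\tilde p\le e^{o(n)}P_\nu^{\otimes n}.
\]
By Hoeffding's inequality, the frequency of each value $j$ converges to $P_\nu(j)$ in $\tilde p$-probability.

For the second moment it suffices to show that $\Ex k_1^3=O(1)$ when $k$ has law $\tilde p$. Condition on $k_3,\ldots,k_n$, which fixes $t:=k_1+k_2$. The conditional probability of $k_1=j$ is an increasing function of $\binom tj$, so it decreases in $|j-t/2|$. On the other hand, $\binom j3+\binom{t-j}3$ is nondecreasing in $|j-t/2|$. By Chebyshev's sum inequality, its conditional mean is at most its average over $0\le j\le t$, which is $\frac12\binom t3$. Vandermonde's identity and exchangeability now give
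\[
2\,\Ex\binom{k_1}3\le\frac12\,\Ex\binom{k_1+k_2}3=\Ex\binom{k_1}3+\Ex\Bigl[\binom{k_1}2k_2\Bigr].
\]
Since $\Ex(k_2\mid k_1)=(n-k_1)/(n-1)\le1$ when $k_1\ge1$, we obtain
\[
\Ex\binom{k_1}3\le\Ex\binom{k_1}2\le\frac12\,\Ex\binom{k_1}3+C .
\]
This is the required bound.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Ben Arous, G., Gayrard, V. and Kuptsov, A. (2008). A new REM conjecture. In \emph{In and Out of Equilibrium 2}, Progr. Probab. \textbf{60}, 59--96. Birkh\"auser.
\item Beran, R. and Millar, P. W. (1987). Stochastic estimation and testing. \emph{Ann. Statist.} \textbf{15}, 1131--1154.
\item Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. \emph{Random Structures Algorithms} \textbf{34}, 217--240.
\item Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms} \textbf{19}, 247--288.
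\item Bovier, A. and Kurkova, I. (2007). Poisson convergence in the restricted $k$-partitioning problem. \emph{Random Structures Algorithms} \textbf{30}, 505--531.
\item Breiman, L. (1968). \emph{Probability}. Addison-Wesley.
\item Costello, K. P. (2009). Balancing Gaussian vectors. \emph{Israel J. Math.} \textbf{172}, 145--156.
\item D\"umbgen, L., Samworth, R. J. and Schuhmacher, D. (2013). Stochastic search for semiparametric linear regression models. \emph{IMS Collections} \textbf{9}, 78--90. Numbering as in arXiv:1106.3520.
\item Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. \emph{J. Appl. Statist.} \textbf{15}, 247--254.
\item Mason, D. M. and Newton, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. \emph{Ann. Statist.} \textbf{20}, 1611--1624.
\item Pr\ae stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} \textbf{21}, 2053--2086.
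\item Roos, B. (2019). New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} \textbf{2015}, 9594--9617.
\end{list}

\end{document}
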